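\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mt}[1]{\mathtt{#1}}
\newcommand{\IF}{\mbox{ :- }}
\newcommand{\Not}{\mathit{not}~}
\newcommand{\St}{\mathit{St}}
\newcommand{\Cyl}{\mathit{Cyl}}
\newcommand{\Neg}{\mathit{Neg}}
\newcommand{\pot}{\mathit{pot}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{On Rewriting Signed Datalog Programs:\\
Generic Evaluation Can Require Linearly Many\\
Unfounded-Set Steps or Quadratic Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maher showed that a signed program can be evaluated under the well-founded semantics
by computing one part of each predicate, and that unfounded sets can be ignored
when no negatively signed predicate lies on a positive cycle.
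We ask how much of the second saving can be recovered, for other signed programs, by rewriting them.
We consider programs without function symbols or constants,
over finite two-valued databases with no built-in order.
Evaluation is bottom-up and generic: it respects symmetries,
and does not count interchangeable elements beyond a fixed bound.
We give a signed program of three rules such that every program with the same positive answers,
whatever its arities, needs either $\Omega(N)$ unfounded-set steps or $\Omega(N^2)$ explicitly stored atoms
in the worst case on databases of size $N$.
Both bounds are attained.
We also identify the signed dependency graphs that admit such a program.
\end{abstract}

\section{Introduction}

The well-founded semantics \citep{WF91} adds one kind of inference to Fitting's semantics \citep{Fitting}:
the atoms of an unfounded set are made false.
Repetition of this inference is what makes the standard evaluation of a ground program quadratic.
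\citet{Maher} uses the signings of \citet{Kunen} to make two savings
when only the true atoms of a predicate $p$ (its \emph{positive part}) are wanted.
If the program has a signing in which $p$ is positive, then one part of each predicate suffices.
If, further, no negatively signed predicate lies on a positive cycle, then no unfounded set is needed.

A program that fails the second condition might be rewritten.
Indeed, the well-founded semantics is expressible in fixedpoint logic \citep{VG93},
and on finite structures nested fixedpoints collapse to a single least fixedpoint \citep{Immerman}.
That construction removes all unfounded-set steps, but it increases arities.
We ask whether a more economical rewriting could at least reduce the number of steps,
say to $\sqrt{N}$ on databases of size $N$, while storing $o(N^2)$ atoms.

For function-free programs over unordered databases, evaluated by a generic method
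(Section~\ref{sec:sem}), the answer is no. Consider the program
\[
\begin{array}{lcl}
\mt{safe}(X) & \IF & \Not \mt{risky}(X). \\
\mt{risky}(X) & \IF & \mt{plain}(X,Y),\ \mt{risky}(Y). \\
\mt{risky}(X) & \IF & \mt{marked}(X,Y),\ \Not \mt{safe}(Y).
\end{array}
\]
It has a signing, and fails Maher's condition only through its second rule.
We prove that any program with the same positive part for $\mt{safe}$
takes $\Omega(N)$ unfounded-set steps or stores $\Omega(N^2)$ atoms.
The inferences of Fitting's semantics are not counted,
and each part may be stored either directly or by its complement.
There is no trade-off between the two extremes.
Linear storage permits a reduction in steps by any constant factor,
no subquadratic storage permits more, and quadratic storage permits a single step.

Several earlier results are related.
The program above is the nested fixedpoint computation of fair cycles \citep{EL86}.
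This property is not expressible in the alternation-free modal $\mu$-calculus,
a fact going back to \citet{Rabin} (see \citealp{AN01}).
That result concerns modal formulas and gives no rate of growth.
\citet{CDHL} prove linear lower bounds for symbolic algorithms for such properties,
but they count one-step operations, of which a single unfounded-set step can perform arbitrarily many.
The closest result in form is due to \citet{LV07}, who show that division
needs quadratic intermediate results in the (non-recursive) relational algebra.
We borrow from them the idea of duplicating elements.
From \citet{FSV} we take Hanf's locality argument and the crossing of two edges,
and from \citet{Shep} the idea of summarizing a prefix of a word by a finite table.
The new steps are a periodicity lemma for long sequences of least and greatest fixedpoints,
which yields the linear rate, and a way to cross edges without making a derivation circular.

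Section~\ref{sec:prelim} defines programs and the cost of evaluating them.
Section~\ref{sec:local} shows that an evaluation with subquadratic storage can be described,
on suitable databases, by local rules.
Section~\ref{sec:results} contains the upper and lower bounds and the classification of dependency graphs.

\section{Preliminaries} \label{sec:prelim}

We first fix the class of programs, and then the class of evaluation methods.

\subsection{Syntax and Structure of Programs}

A \emph{program} is a finite set of rules
$a \IF b_1, \ldots, b_m, \Not c_1, \ldots, \Not c_n$
in which all arguments are variables.
Each predicate is either a \emph{floor} predicate, which has no rules, or a \emph{defined} predicate.
Equality is the only built-in floor predicate.
A \emph{database} is a finite nonempty set of elements with a two-valued interpretation of the other floor predicates.
Its \emph{size} is the number of its elements plus the number of its facts.
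Variables range over the elements.
A ground instance of a rule is \emph{active} if its floor literals are true.
From now on, \emph{atom} means a ground atom of a defined predicate.

The \emph{dependency graph} has the defined predicates as vertices.
It has a positive (negative) edge from $q$ to $r$ if $r$ occurs in a positive (negative) body literal of a rule for $q$.
A \emph{signing} gives each defined predicate, and hence each atom, a sign,
so that positive edges join equal signs and negative edges join opposite signs.
We write $\Neg$ for the set of negatively signed atoms.
The query predicate $p$ is always signed positively.

Any program can be signed by making a positive and a negative copy of each defined predicate
(cf.\ \citealp{DM91}).
A computation of both parts of every original predicate is then a computation of one part of every copy.
So we lose nothing by stating lower bounds for signed programs.

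\subsection{Semantics and Evaluation of Programs} \label{sec:sem}

Fix a signed program and a database.
The \emph{selected literal} of an atom $a$ is $a$ if $a$ is positively signed, and $\Not a$ otherwise.
A set $X$ of atoms stands for the set of their selected literals.
Let $F(X)$ consist of
\begin{itemize}
\item the positively signed atoms that have an active rule whose defined body atoms all lie in $X$, and
\item the negatively signed atoms for which every active rule has a defined body atom in $X$.
\end{itemize}
Here body atoms include those under $\mathit{not}$.
The function $F$ is monotonic, and is Fitting's operator restricted to selected literals.
A set $U \subseteq \Neg$ is \emph{unfounded} wrt $X$ if $U \subseteq F(X \cup U)$.
This is the usual notion, because in a rule with a negatively signed head
the negatively signed body atoms are exactly the unnegated defined atoms.
$X$ is \emph{closed} if it contains $F(X)$ and every set that is unfounded wrt $X$.

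Let $M$ be the set of atoms whose selected literals belong to the well-founded model.
Then \emph{$M$ is the least closed set}.
This is the form in which we use the one-part theorem of \citet{Maher}.
To see it directly, note that $M$ is closed by the definition of the well-founded model.
Conversely, the negatively signed members of any unfounded set in the usual sense
form an unfounded set in our sense.
So, by induction, every stage in the construction of the model has its selected literals in every closed set.

An \emph{evaluation} is a chain $\emptyset = X_0 \subseteq \cdots \subseteq X_T$ of \emph{stages}
such that $X_T$ contains all $p$-atoms of $M$, and each step is designated as one of the following:
\begin{itemize}
\item a \emph{Fitting step}, where $X_{\tau+1} \setminus X_\tau \subseteq F(X_\tau)$;
\item an \emph{unfounded-set step}, where $X_{\tau+1} \setminus X_\tau \subseteq \Neg \cap F(X_{\tau+1})$.
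\end{itemize}
All stages are contained in $M$.
The \emph{storage} of a stage $X$ is the sum, over the defined predicates $q$,
of the smaller of the number of $q$-atoms in $X$ and the number outside $X$.
Work space used within a step is not charged.

A \emph{method} for a program assigns an evaluation to each database.
For a given method, $S(N)$ is the greatest storage of a stage,
and $J(N)$ is the greatest number of unfounded-set steps, over databases of size at most $N$.
Two distinct elements of a database are \emph{twins} if exchanging them is an automorphism.
A method is \emph{generic} if it has the following properties.
\begin{description}
\item[(G1)] Every stage is invariant under the automorphisms of the database.
\item[(G2)] There is a number $k$ such that deleting an element with at least $k$ twins
changes the evaluation only by deleting, from each stage, the atoms that mention that element.
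\end{description}

\begin{proposition} \label{prop:generic}
A method is generic if its stages are computed from $\emptyset$ by a fixed deterministic procedure
that accesses the database only through $F$, Boolean operations on sets of atoms,
restriction to chosen predicates, and tests for emptiness.
\end{proposition}
\begin{proof}
These operations preserve invariance, which gives (G1).
Let $k$ bound the arities and the number of variables in a rule, and let $f$ have at least $k$ twins.
In any atom or rule instance that mentions $f$, we can exchange $f$ with a twin that is not mentioned.
Hence, on invariant sets, deleting $f$ commutes with $F$ and preserves nonemptiness.
It clearly commutes with the other operations. This gives (G2).
\end{proof}

The greatest unfounded set is the limit of $U \mapsto U \cap F(X \cup U)$, starting from $\Neg$.
Starting from $\Neg \setminus F(X)$ gives Maher's greatest negatively signed circular unfounded set.
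So the proposition covers the iteration that defines the well-founded model,
Maher's one-part iteration, and the alternating fixedpoint.
It also covers their variants that work component by component on the dependency graph,
or that exhaust the Fitting steps before each unfounded-set step.

\section{Local formulation of an evaluation} \label{sec:local}

Throughout this section, fix a signed program $Q$ with binary floor predicates $\mt{plain}$ and $\mt{marked}$,
and a generic method for it.
Choose $k \geq 2$ to be at least the number in (G2), every arity,
and, for every rule, the arity of its head plus the number of its variables.
Let $K = 3^k + 2$.
A \emph{constant} is a number that depends only on $Q$ and $k$.

A \emph{skeleton} is a finite directed graph whose edges are labelled plain or marked.
It has no loops and at most one edge between any two vertices,
and each vertex has at most one incoming and one outgoing edge of each label.
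From a skeleton $G$ we form a database $D(G)$.
First replace each edge by a directed path of $K$ edges with the same label.
Then replace each node of the resulting graph by $k$ numbered copies, which are the elements,
and each edge by the facts joining all copies of its tail to all copies of its head.
The \emph{distance} between two elements is the undirected distance between their nodes.

The \emph{star} $\St(v)$ of a vertex $v$ of $G$ consists of the elements at distance less than $K$ from $v$.
If two vertices, possibly of different skeletons, have incident edges of the same directions and labels,
then there is a natural isomorphism between their stars.
The \emph{home} of an element is the nearest vertex, which is unique since $K$ is odd.
Everything within distance $(K-1)/2$ of an element lies in the star of its home.

An atom is \emph{local} if it has at least one argument and its arguments are pairwise at distance at most $1$.
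Its home is the home of its first argument.
A set of atoms is \emph{uniform} if, for each predicate, it contains all or none of the non-local atoms.
Its \emph{background} is the set of predicates of which it contains a non-local atom.

The \emph{cylinder} $\Cyl(L,W)$ is the skeleton with vertices $(i,x)$,
where $1 \leq i \leq L$ is the \emph{row} and $x \in \mathbb{Z}_W$ is the \emph{column}.
It has plain edges $(i,x) \to (i,x+1)$ and, for $i < L$, marked edges $(i,x) \to (i+1,x)$.
Let $G_L = \Cyl(L,5k)$, for $L \geq 3$.
The size of $D(G_L)$ is $\Theta(L)$.
By (G1), the stages on $D(G_L)$ are invariant under rotation of the columns.

\begin{lemma} \label{lem:uniform}
If, for some $L$, some stage of the evaluation on $D(G_L)$ is not uniform, then $S(N) = \Omega(N^2)$.
\end{lemma}
\begin{proof}
Suppose the stage contains one non-local $q$-atom and omits another.
Then $q$ has arity at least $2$.
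In each of the two atoms, choose two arguments at distance at least $2$.
Choose copies $u, v$ of two different vertices, both at distance at least $2$ from all the chosen arguments,
and let $b = q(u,v,\ldots,v)$.
For one of the two original atoms, say $a$, the stage contains exactly one of $a$ and $b$.

Now increase to $n$ the number of copies of four nodes: those of $u$, $v$ and the two chosen arguments of $a$.
No two of these nodes are adjacent, so the new database has size $O(n)$, with $L$ fixed.
By (G2), the corresponding stage still contains exactly one of $a$ and $b$.
Each of $a$ and $b$ has at least $n^2$ images under permutations of copies.
By (G1), the stage has storage at least $n^2$.
\end{proof}

Let $X$ and $Y$ be sets of atoms over $D(G)$ and $D(H)$.
An \emph{embedding} of $(v,X)$ in $(w,Y)$ is a natural isomorphism from $\St(v)$ to $\St(w)$
that takes the local atoms of $X$ lying in $\St(v)$ into $Y$.
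The next lemma is a one-sided form of Hanf's argument.

\begin{lemma} \label{lem:hanf}
Let $X$ and $Y$ be uniform, with the same background.
Suppose that each $(v,X)$ embeds in $(w,Y)$ for at least $5k$ vertices $w$,
and that each $(w,Y)$ has an embedding from $(v,X)$ for at least $5k$ vertices $v$.
\begin{enumerate}
\item If $a \in F(X)$ is local with home $v$, and $\psi$ embeds $(v,X)$ in some $(w,Y)$, then $\psi(a) \in F(Y)$.
\item If $F(X)$ contains all non-local $q$-atoms, then so does $F(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use first-order formulas over the floor predicates, the relation $\sim$ of being copies of one node,
and the defined predicates. The defined predicates may occur only positively, and are interpreted by $X$ or $Y$.
If $q$ has arity $m$, then $q(\vec{x}) \in F(X)$ is expressed by such a formula of quantifier depth at most $k-m$.
The hypothesis of Part~2 is expressed by such a sentence of depth at most $k$.

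Let $r_0 = 0$ and $r_{j+1} = 3r_j + 1$, so that $r_k + 1 = (K-1)/2$.
A \emph{$j$-match} from a tuple $\vec{f}$ of $D(G)$ to a tuple $\vec{g}$ of $D(H)$
is an isomorphism, for the floor predicates and $\sim$, between their neighbourhoods of radius $r_j$,
that takes $\vec{f}$ to $\vec{g}$ and takes local atoms of $X$ into $Y$.
We claim that, for tuples of length at most $k-j$,
a $j$-match carries the truth of formulas of depth at most $j$ from $\vec{f}$ to $\vec{g}$.

For quantifier-free formulas this holds because a match preserves locality and non-locality,
and the backgrounds agree.
For the quantifiers, let $\pi$ be a $(j+1)$-match.
It suffices to find, for each element $f$ an element $g$, and for each $g$ an $f$,
with a $j$-match from $\vec{f}f$ to $\vec{g}g$.
If the given element is within distance $2r_j+1$ of its tuple, take $g = \pi(f)$ and restrict $\pi$.
Otherwise, apply to the given element one of the $5k$ embeddings available at its home, or its inverse.
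Choose one whose other vertex is neither the home of a member of the other tuple nor adjacent to such a home.
This excludes fewer than $5k$ vertices.
The resulting element is at distance more than $2r_j+1$ from the other tuple.
So, on each side, the old and new neighbourhoods of radius $r_j$ are at distance at least $2$,
and no fact or local atom meets both.
The restrictions of $\pi$ and of the embedding together form a $j$-match. This proves the claim.

Part~1 follows by restricting $\psi$ to a neighbourhood of the arguments of $a$.
Part~2 follows from the empty match.
\end{proof}

Now suppose that all stages $X_0, \ldots, X_T$ on $D(G_L)$ are uniform.
A \emph{type} is a star together with a set of local atoms lying in it, up to natural isomorphism.
The number of types is a constant.
Let $\mathit{Low}_\tau$ be the set of types that embed in some $(v,X_\tau)$,
and $\mathit{High}_\tau$ the set of types in which some $(v,X_\tau)$ embeds.
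As $\tau$ increases, the background and $\mathit{Low}_\tau$ grow, and $\mathit{High}_\tau$ shrinks.
An \emph{epoch} is a maximal interval of indices on which all three are unchanged.
The number of epochs is therefore at most a constant $e$.

Each epoch $E$ supplies a system of local rules.
For a set $Y$ of atoms over any $D(H)$, let $\Psi_E(Y)$ be the set of all atoms $\psi(a)$ such that,
for some $\tau \in E$, $a$ is a local atom of $F(X_\tau)$ with home $v$,
and $\psi$ embeds $(v,X_\tau)$ in some $(w,Y)$.
The function $\Psi_E$ is monotonic.
Whether it produces an atom depends only on the local atoms of $Y$ in the star of that atom's home,
in a way that commutes with natural isomorphisms.

We say that a skeleton $H$ \emph{has the rows of} $G_L$ if its vertices are those of $\Cyl(L,W)$, for some $W \geq 5k$,
and each vertex $v = (i,x)$ has a natural isomorphism $\chi_v$ from its star to the star of $(i,0)$ in $G_L$.
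The local rules are sound on any such skeleton.

\begin{lemma} \label{lem:sound}
Let $H$ have the rows of $G_L$, and let $\sigma$ be an index in the epoch $E$.
Let $V$ be a uniform set over $D(H)$ with the background of $X_\sigma$,
such that every $\chi_v^{-1}$ is an embedding from $X_\sigma$ to $V$.
Then $\Psi_E(V) \subseteq F(V)$.
Further, if $\tau \in E$ and $F(X_\tau)$ contains all non-local $q$-atoms, then so does $F(V)$.
\end{lemma}
\begin{proof}
It suffices to check the hypotheses of Lemma~\ref{lem:hanf} for $X_\tau$ and $V$, for each $\tau \in E$.
The backgrounds agree.
Since $\mathit{Low}_\tau = \mathit{Low}_\sigma$, each $(u,X_\tau)$ embeds in some $(u',X_\sigma)$,
and hence in $(v,V)$ for all $W$ vertices $v$ in the row of $u'$.
Conversely, let $v$ be a vertex of $H$ in row $i$.
Since $\mathit{High}_\tau = \mathit{High}_\sigma$, some $(u,X_\tau)$ embeds in $((i,0),X_\sigma)$, and hence in $(v,V)$.
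The same is true of all $5k$ rotations of $u$.
\end{proof}

On rotation-invariant sets, $\Psi_E$ acts on the sequence of rows.
We need to know how quickly fixedpoints of such rules can tell the rows apart.
A sequence $Y$ has \emph{period} $d$ on an interval if $Y(i) = Y(i+d)$ whenever both indices lie in the interval.
A single fixedpoint can multiply the period.
The point of the next lemma is that this can happen only a bounded number of times.

\begin{lemma} \label{lem:period}
For every $t$ there is a number $c$ with the following property.
Let $A$ be a set of $t$ elements, and let $Y_0, \ldots, Y_n$ be sequences of $L$ subsets of $A$,
with $Y_0(i) = \emptyset$ for all $i$.
Suppose that each $Y_{j+1}$ is either the least or the greatest solution of a system
\[
Z(i) = Y_j(i) \cup f_{j,i}\bigl(Z(i-1), Z(i), Z(i+1)\bigr) \qquad (1 \leq i \leq L),
\]
where $Z(0) = Z(L+1) = \emptyset$, each $f_{j,i}$ is monotonic, and $f_{j,2} = \cdots = f_{j,L-1}$.
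Then $Y_0, \ldots, Y_n$ have a common period $d \leq c$ on an interval of at least $L - 2 - cn$ indices
within $[2,L-1]$.
\end{lemma}
\begin{proof}
Let $m$ be the number of monotonic functions on the subsets of $A$, and let $c = 4\,(m!)^{t+1}$.
We start with the interval $[2,L-1]$ and period $1$, and update both for each $j$, removing at most $c$ indices.
If the interval becomes empty, there is nothing more to prove.
So let $Y_0, \ldots, Y_j$ have period $d$ on $I$, and write $Y = Y_j$ and $Y' = Y_{j+1}$.
Below, ``solution'' means the least or the greatest solution, according to which one $Y'$ is.
We use the principle of \citet{Bekic}: such a solution can be found by
solving for some of the unknowns in terms of the others, and substituting.

Let $\beta_i(z)$ be the value of $Z(i)$ in the solution of equations $1, \ldots, i$ when $Z(i+1)$ is fixed to $z$.
Define $\gamma_i$ symmetrically, from equations $i, \ldots, L$ with $Z(i-1)$ fixed.
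Then $\beta_i(z)$ and $Y'(i)$ are, respectively, the solutions for $y$ of
\[
y = Y(i) \cup f_{j,i}(\beta_{i-1}(y), y, z)
\quad\mbox{and}\quad
y = Y(i) \cup f_{j,i}(\beta_{i-1}(y), y, \gamma_{i+1}(y)).
\]
Thus, within $I$, the function $\beta_i$ is determined by $\beta_{i-1}$ and $Y(i)$.
It has at most $m$ possible values.
So, after $md$ indices from the left, the $\beta_i$ have period $d' = d \cdot m!$.
The same holds for the $\gamma_i$ from the right.
Hence $Y'$ has period $d'$ on the interval $I'$ obtained by removing $md$ indices from each end of $I$.
Call $i$ \emph{idle} if $Y'(i) = Y(i)$.

\emph{Case 1: no index of $I'$ is idle.}
We continue with $I'$ and $d'$.
Every remaining index has gained an element of $A$,
so this case occurs at most $t$ times while the interval is nonempty.

\emph{Case 2: some index of $I'$ is idle.}
By periodicity, any $d'$ consecutive indices of $I'$ include an idle one.
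Remove $d'$ indices from each end of $I'$, giving $I''$.
Each $i \in I''$ lies strictly between idle indices $u, v \in I'$.
Strictly between $u$ and $v$, $Y'$ is the solution of the equations for those indices,
with boundary values $Y(u)$ and $Y(v)$.
The interval $[u+d,v+d]$ lies in $I$.
In its interior, $Y'$ is the solution of the same equations,
with boundary values $Y'(u+d) \supseteq Y(u)$ and $Y'(v+d) \supseteq Y(v)$.
Solutions are monotonic in the boundary values, so $Y'(i) \subseteq Y'(i+d)$.
In the same way, $Y'(i) \subseteq Y'(i-d)$.
Hence $Y'$ has period $d$ on $I''$, and we continue with $I''$ and $d$.

It follows that $d \leq (m!)^t$ throughout, and that each update removes at most $2(md + d') \leq c$ indices.
\end{proof}

\section{Results} \label{sec:results}

View a database as a directed graph with plain and marked edges.
An element is \emph{safe} if no walk from it reaches a cycle that contains a marked edge.
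Equivalently, every walk from it has fewer marked edges than the database has elements.
A signed program \emph{defines safety} if, on every database,
$p(x)$ is true in the well-founded model exactly when $x$ is safe.
It does not matter whether the other $p$-atoms are false or undefined.
We begin with what can be achieved.

\begin{proposition} \label{prop:upper}
Safety is defined by signed programs that have generic methods with
\begin{enumerate}
\item $S(N) = O(N)$ and $J(N) \leq N/h + 3$, for any fixed $h \geq 1$;
\item $S(N) = O(N^2)$ and $J(N) = 1$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both programs, $p$ is $\mt{safe}$ and the other defined predicates are signed negatively.
Both methods are generic by Proposition~\ref{prop:generic}.

Part 1. Take the following program, which for $h = 1$ is that of the introduction.
\[
\begin{array}{lcll}
\mt{safe}(X) & \IF & \Not \mt{risky}_h(X). \\
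\mt{risky}_j(X) & \IF & \mt{plain}(X,Y),\ \mt{risky}_j(Y). & (1 \leq j \leq h) \\
\mt{risky}_1(X) & \IF & \mt{marked}(X,Y),\ \Not \mt{safe}(Y). \\
\mt{risky}_{j+1}(X) & \IF & \mt{marked}(X,Y),\ \mt{risky}_j(Y). & (1 \leq j < h)
\end{array}
\]
A round adds the greatest unfounded set, and then applies $F$ to $\mt{safe}$.
Rounds are repeated until nothing changes.
By induction, after round $m+1$ the stage contains $\mt{risky}_j(x)$
iff every walk from $x$ has fewer than $mh + j$ marked edges,
and it contains $\mt{safe}(x)$ iff it contains $\mt{risky}_h(x)$.
So the process stops within $\lceil N/h \rceil + 2$ rounds, at a closed set, with the correct answer.
All defined predicates are unary.

Part 2. Define $\mt{path}$, by rules without negation,
as the reflexive transitive closure of the union of $\mt{plain}$ and $\mt{marked}$, and add
\[
\begin{array}{lcl}
\mt{risky}(X) & \IF & \mt{path}(X,Y),\ \mt{marked}(Y,Z),\ \mt{path}(Z,Y). \\
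\mt{safe}(X) & \IF & \Not \mt{risky}(X).
\end{array}
\]
The greatest unfounded set, followed by one Fitting step, gives $M$.
\end{proof}

Our main theorem says that, up to constant factors, these two possibilities cannot be improved.

\begin{theorem} \label{thm:main}
Let $Q$ be a signed program, without function symbols or constants,
that defines safety on all finite databases.
Then every generic method for $Q$ satisfies
\[
J(N) = \Omega(N) \qquad \mbox{or} \qquad S(N) = \Omega(N^2).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:uniform}, we may assume that all stages on all the databases $D(G_L)$ are uniform.
Fix $L$, and let the evaluation $X_0, \ldots, X_T$ on $D(G_L)$ have $J$ unfounded-set steps.
Every element of $D(G_L)$ is safe, so $X_T$ contains all $p$-atoms.
We show that, unless $J = \Omega(L)$, the program $Q$ makes all $p$-atoms true on a database with unsafe elements.

\medskip\noindent
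\emph{Part 1: replacing the evaluation by fixedpoints of local rules.}
Divide the steps into \emph{phases}.
Each unfounded-set step $\tau \to \tau+1$ is a phase, and is assigned the epoch of $\tau+1$.
Each maximal run of Fitting steps $\tau \to \tau+1$ whose indices $\tau$ lie in a single epoch
is a phase, and is assigned that epoch.
There are $n \leq 2J + e$ phases.
Let their boundaries be $0 = \sigma_0 < \cdots < \sigma_n = T$.

Define sets $Y_0 = \emptyset, Y_1, \ldots, Y_n$ of local atoms as follows,
where $E$ is the epoch of the phase from $\sigma_j$ to $\sigma_{j+1}$.
\begin{itemize}
\item For a Fitting phase, $Y_{j+1}$ is the least solution of $Z = Y_j \cup \Psi_E(Z)$.
\item For an unfounded-set phase, $Y_{j+1}$ is the greatest solution of $Z = Y_j \cup (\Neg \cap \Psi_E(Z))$.
\end{itemize}
Then
\begin{equation} \label{eq:dom}
Y_j \mbox{ contains the local atoms of } X_{\sigma_j}.
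\end{equation}
Indeed, if $\tau \in E$ and $Z$ contains the local atoms of $X_\tau$,
then the identity embeddings show that $\Psi_E(Z)$ contains the local atoms of $F(X_\tau)$.
In a Fitting phase, this gives (\ref{eq:dom}) step by step.
In an unfounded-set phase, it shows that the union $Z$ of $Y_j$ with the local atoms of $X_{\sigma_{j+1}}$
satisfies $Z \subseteq Y_j \cup (\Neg \cap \Psi_E(Z))$, and so lies in the greatest solution.

Refine the $Y_j$ to a chain $Z_0 \subseteq \cdots \subseteq Z_R$
by inserting, in each Fitting phase, the iterates of $Z \mapsto Z \cup \Psi_E(Z)$ that lead from $Y_j$ to $Y_{j+1}$.
The \emph{rank} $\rho(a)$ of a local atom is the least $r$ with $a \in Z_r$, or $R+1$ if there is none.
All these sets are invariant under rotation.

\medskip\noindent
\emph{Part 2: finding two rows with the same history.}
Let $A$ be the set of local atoms with home $(2,0)$. Its size $t$ is a constant.
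By matching incident edges, identify the local atoms with any other home with members of $A$.
A rotation-invariant set $Z$ of local atoms then becomes a sequence $Z(1), \ldots, Z(L)$ of subsets of $A$,
and $\rho$ gives a function $\rho_i$ on $A$ for each row $i \in [2,L-1]$.
The set $\Psi_E(Z)(i)$ is a monotonic function of $Z(i-1)$, $Z(i)$ and $Z(i+1)$,
and it is the same function for all $i \in [2,L-1]$.
So Lemma~\ref{lem:period} applies to $Y_0, \ldots, Y_n$.

Suppose, for a contradiction, that
\begin{equation} \label{eq:few}
L - 2 - cn > c\,t^t .
\end{equation}
Then the interval of the lemma contains more than $t^t$ rows that are congruent modulo the period.
There are at most $t^t$ total preorders on $A$.
Hence there are rows $i < i'$ such that $Y_j(i) = Y_j(i')$ for all $j$,
and $\rho_i$ and $\rho_{i'}$ induce the same preorder on $A$.

Because the preorders agree, there are strictly increasing integer functions $g, g'$ on $\{0,\ldots,R+1\}$ with
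\begin{equation} \label{eq:merge}
g(\rho_i(\alpha)) = g'(\rho_{i'}(\alpha)) \qquad \mbox{for all } \alpha \in A.
\end{equation}
For example, take $g(r) = (R+2)r$.
The values of $g'$ prescribed by (\ref{eq:merge}) are then increasing, and leave room for the others.
Let $B \geq 5k$ be an integer bound on $|g - g'|$.

\medskip\noindent
\emph{Part 3: crossing two edges.}
Let $W = 2B + 4$ and $w = W/2$.
Obtain $H$ from $\Cyl(L,W)$ by replacing the plain edges that leave $(i,0)$ and $(i',w)$ by the \emph{new} plain edges
\[
(i,0) \to (i',w+1) \qquad \mbox{and} \qquad (i',w) \to (i,1).
\]
This skeleton has the rows of $G_L$.
It has a cycle that follows marked edges from $(i,1)$ to $(i',1)$,
continues along row $i'$ to $(i',w)$, and returns by a new edge.
So $D(H)$ has unsafe elements.

Let $b$ be a local atom of $D(H)$ with home $u$, and suppose it lies in $\St(v)$ for some $v \neq u$.
Then $b$ lies inside the path for an edge between $u$ and $v$.
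If this edge is not new, then $\chi_u(b)$ and $\chi_v(b)$ differ only by a rotation.
If it is new, then they are the same member of $A$, one in row $i$ and the other in row $i'$.
In either case they belong to the same sets $Y_j$.
We can therefore define a uniform set $V_j$ over $D(H)$, with the background of $X_{\sigma_j}$, by
\[
b \in V_j \quad\mbox{iff}\quad \chi_v(b) \in Y_j
\qquad \mbox{for every $v$ and every local $b$ lying in $\St(v)$.}
\]
By (\ref{eq:dom}), Lemma~\ref{lem:sound} applies, with $\sigma = \sigma_j$,
to $V_j$ and to any extension of $V_j$ by local atoms.

The ranks at the two ends of a new edge need not agree.
We spread the discrepancy around the cylinder.
Let $\lambda$ be $0$ on columns $0$ and $1$, be $1$ on columns $w$ and $w+1$, and be linear on the two arcs between them.
It changes by at most $1/(B+1)$ between adjacent columns.
For a vertex $v$ in column $x$, let $g_v = (1-\lambda(x))\,g + \lambda(x)\,g'$.
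The \emph{potential} of a local atom $a$ with home $v$ is $\pot(a) = g_v(\rho(\chi_v(a)))$.
We claim that, for such an $a$ and any local $b$ lying in $\St(v)$,
\begin{equation} \label{eq:pot}
\rho(\chi_v(b)) < \rho(\chi_v(a)) \quad\mbox{implies}\quad \pot(b) < \pot(a).
\end{equation}
The premise gives $g_v(\rho(\chi_v(b))) \leq \pot(a) - 1$,
so it suffices to show that $\pot(b)$ differs from $g_v(\rho(\chi_v(b)))$ by less than $1$.
Let $u$ be the home of $b$.
If $u = v$, the two are equal.
If $u$ and $v$ are joined by an edge that is not new,
then $\rho(\chi_u(b)) = \rho(\chi_v(b))$ and $|g_u - g_v| \leq B/(B+1)$.
If they are joined by a new edge, then the end in row $i$ uses $g$ and the end in row $i'$ uses $g'$,
so the two are equal by (\ref{eq:merge}).

\medskip\noindent
\emph{Part 4: transferring the inferences.}
Let $M$ be the least closed set for $Q$ on $D(H)$.
We show, by induction on $j$, that $V_j \subseteq M$.
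We have $V_0 = \emptyset$.
Assume $V_j \subseteq M$, and let $E$ be the epoch of the next phase.

Suppose it is an unfounded-set phase, so that $\sigma_{j+1} \in E$, and let $a \in V_{j+1} \setminus V_j$.
If $a$ is local with home $v$, then $\chi_v(a) \in \Neg \cap \Psi_E(Y_{j+1})$,
and so $a \in \Neg \cap \Psi_E(V_{j+1})$.
If $a$ is not local, then its predicate entered the background in this step,
so all non-local atoms of that predicate over $D(G_L)$ lie in $\Neg \cap F(X_{\sigma_{j+1}})$.
In both cases, Lemma~\ref{lem:sound} gives $a \in \Neg \cap F(V_{j+1})$.
Thus $V_{j+1} \setminus V_j$ is unfounded wrt $V_j$, and $V_{j+1} \subseteq M$.

Suppose it is a Fitting phase, so that $\sigma_j \in E$.
If a predicate enters the background in this phase,
then all its non-local atoms over $D(G_L)$ lie in $F(X_\tau)$ for some $\tau \in E$.
By Lemma~\ref{lem:sound}, those over $D(H)$ lie in $F(V_j) \subseteq M$.
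For the local atoms of $V_{j+1} \setminus V_j$ we use a further induction, on the potential.
Let $a$ be one of them, with home $v$, and let $r = \rho(\chi_v(a))$.
Then $\chi_v(a) \in \Psi_E(Z_{r-1})$ and $Z_{r-1} \subseteq Y_{j+1}$.
Let $V$ consist of $V_j$ and the local atoms of $V_{j+1}$ of potential less than $\pot(a)$.
By the induction hypotheses, $V \subseteq M$.
By (\ref{eq:pot}), $V$ contains every local $b$ lying in $\St(v)$ with $\chi_v(b) \in Z_{r-1}$.
Hence $a \in \Psi_E(V) \subseteq F(V) \subseteq M$, using Lemma~\ref{lem:sound}.

So $V_n \subseteq M$.
All $p$-atoms are local, and $Y_n$ contains them by (\ref{eq:dom}).
Therefore $p$ is true of every element of $D(H)$, although some elements are unsafe.
This contradiction refutes (\ref{eq:few}), and so
\[
L \leq 2 + c\,(2J + e) + c\,t^t .
\]
Here $c$, $e$ and $t$ do not depend on $L$, and $D(G_L)$ has size $\Theta(L)$. Hence $J(N) = \Omega(N)$.
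\end{proof}

Consider an implementation of a generic method that lists each part or its complement,
and that spends time $\Omega(N)$ on each unfounded-set step, for example by rescanning the database.
By the theorem, its worst-case time for safety is $\Omega(N^2)$, whichever program for safety it is given.
The theorem also fixes the cost of rewriting the program of the introduction
so that it satisfies Maher's condition, or so that it is stratified.
Such programs are evaluated with a bounded number of unfounded-set steps,
and any generic method that does so has storage $\Omega(N^2)$.

Next we locate the obstruction in the dependency graph.
Call a strongly connected component \emph{mixed} if it contains both a negative edge
and a cycle of negatively signed predicates.
The first part of the following theorem is a routine extension of Maher's coincidence theorem.
The second part shows that it extends to no further graph, even with the help of rewriting.

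\begin{theorem} \label{thm:graphs}
Let $\G$ be a dependency graph with a signing, in which $p$ is positively signed
and every predicate is reachable from $p$.
\begin{enumerate}
\item If $\G$ has no mixed component, then every program whose dependency graph is a subgraph of $\G$
has a generic method with $J(N) = O(1)$.
\item If $\G$ has a mixed component, then some program with unary defined predicates,
whose dependency graph is a subgraph of $\G$, defines safety.
Hence Theorem~\ref{thm:main} applies to every signed program with the same positive part for $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1.
A subgraph of $\G$ also has no mixed component.
Process its components from the bottom up.
In a component without a cycle of negatively signed predicates, apply Fitting steps until nothing changes.
No unfounded set can add an atom of this component,
since such atoms could be added by Fitting steps, taking the negatively signed predicates in order of dependence.
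Any other component has no negative edge, so all its predicates are negatively signed.
There we add, once, the greatest unfounded set of its atoms.
A further step on this component would give a larger unfounded set, so none adds anything.
The final stage is closed, and so equals $M$.
The method is generic by Proposition~\ref{prop:generic}.

Part 2.
Within a mixed component, let $\C$ be a maximal strongly connected set of negatively signed predicates
that contains a cycle.
It is not the whole component.
So there is a path that leaves $\C$ and returns to it, whose inner vertices are distinct and lie outside $\C$.
We call it the \emph{ear}.
By the maximality of $\C$, some inner vertex is positively signed.
Take also a shortest path from $p$ to the union of $\C$ and the ear.

For each edge $q \to r$ within $\C$ or on one of these two paths, include the rule $q(X) \IF \ell(X)$,
where $\ell$ is $r$ or $\Not r$ according to the sign of the edge.
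For the first edge of the ear, use $q(X) \IF \mt{marked}(X,Y), \ell(Y)$ instead.
Finally, for one edge $q \to r$ within $\C$, add $q(X) \IF \mt{plain}(X,Y), r(Y)$.
Each predicate of this program outside $\C$ has a single rule, and a chain of such rules leads from it to $\C$.

Let $X^*$ be the set of atoms whose argument is safe. We show that $M = X^*$.
Let the \emph{height} of a safe element be the greatest number of marked edges on a walk from it.
The $\C$-atoms with arguments of height at most $m$ form an unfounded set
wrt the set of all atoms with arguments of smaller height.
The remaining atoms of height $m$ then follow by Fitting steps.
So $X^* \subseteq M$, by induction on $m$.

It remains to show that $X^*$ is closed.
A positively signed atom with an unsafe argument is not in $F(X^*)$,
because the body of its only rule has the same argument.
From an unsafe element, a walk of plain edges through unsafe elements leads to a marked edge with an unsafe target.
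So each negatively signed atom with an unsafe argument starts a finite chain of active rules
that passes through atoms of the same kind, and ends at a positively signed atom with an unsafe argument.
Each of these rules has just one defined body atom.
Working backwards along the chain, none of its atoms lies in a set that is unfounded wrt $X^*$.
Nor is the first one in $F(X^*)$, since it would then form such a set by itself.
\end{proof}

The restrictions in Theorem~\ref{thm:main} should be kept in mind.
It is not a lower bound for arbitrary algorithms: safety can be decided in linear time by depth-first search.
It does not apply to algorithms that work on individual atoms of the ground program,
such as those of \citet{BSF95} and \citet{LT01}, nor does it bound the size of compressed representations.
The proof also does not cover function symbols, a built-in order, or counting aggregates.
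The theorem shows that, for graphs with a mixed component,
a general reduction in unfounded-set steps by more than a constant factor, with subquadratic storage,
must go beyond rewriting and generic evaluation as defined here.
We leave open which of these additional resources is enough.

\end{document}
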